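# A short proof of convergence of the subgradient-based neural network for support vector machines with indefinite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a support vector machine with an indefinite kernel leads to a nonconvex quadratic program. Liu and Xue proposed a subgradient-based neural network (SGNN) for this program. They showed that, for a large penalty parameter and an initial point in a prescribed ball, the trajectory tends to a constrained critical point. The convergence is exponential if the Łojasiewicz exponent of the limit is 1/2, and takes finite time if the exponent is 0. We give a short proof of this theorem under weaker conditions on the parameter and the initial point. The distance to the feasible region decreases at least at unit speed until it vanishes. Afterwards the velocity is, at almost every time, the negative gradient of one of finitely many quadratics. Diagonalizing these quadratics gives convergence with an explicit exponential rate. No Łojasiewicz inequality, error bound or nonsmooth chain rule is quoted.

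## 1. Introduction

A support vector machine (SVM) classifies data $x_1,\dots,x_n$ with labels $y_i\in\{-1,1\}$ by means of a symmetric kernel $k$. Assume that both labels occur, and put $Y=(y_1,\dots,y_n)^T$ and $Q=(y_iy_jk(x_i,x_j))_{i,j=1}^n$. For $\gamma>0$ and $e=(1,\dots,1)^T$, the dual training problem is

$$\min_{\alpha\in\mathcal P}\ \phi(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha,\qquad \mathcal P=\{\alpha\in[0,\gamma]^n: Y^T\alpha=0\}.\tag{1}$$

An indefinite kernel can make (1) nonconvex. Throughout, $Q$ may be any symmetric matrix.

Liu and Xue [13] studied the subgradient flow of an exact penalty function for (1), following related networks in [1, 8]. Their main result [13, Theorem 4.1] is the convergence theorem described in the abstract. Its proof has three stages:

1. Estimates around a strictly feasible point and two Lyapunov functions bring the trajectory into $\mathcal P$.
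2. A local Łojasiewicz inequality is derived, with the decisive estimates taken from Forti, Nistri and Quincampoix [8].
3. The length of the trajectory is bounded near a cluster point, and its tail is compared with the solution of a scalar equation.

General theory offers another route to the last two stages. Li and Pong [12, Corollary 5.2] obtain the exponent 1/2 for the sum of a quadratic and a polyhedral function, and the method of [2] converts exponents into rates. This route rests on the Luo–Tseng error bound and the separation of critical values [14], and it still needs the first stage. Thieu [16] recently used the same error bound for a different flow for indefinite quadratic programs.

In this paper we prove all three stages directly. One Lyapunov function, the distance to $\mathcal P$, gives boundedness, entry into $\mathcal P$ and invariance together. Inside $\mathcal P$, a coordinate at one of its bounds has derivative zero, and this reduces the dynamics to smooth calculus on finitely many affine spaces. On each space we diagonalize $\phi$ about a stationary point, if there is one. That point need not be feasible, so nothing has to be known about the critical set of (1). The resulting inequality holds near a whole level set, so the trajectory does not have to be localized.

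The separate ideas have precedents.

- Projecting subgradients onto strata is the method of Bolte, Daniilidis, Lewis and Shiota [3]. The tangency of velocities to strata at almost all times is used in [5].
- The closest work to Section 4 is that of Chen, Pan and Qi [4, Propositions 3.1 and 3.4]. For piecewise quadratic functions on a sphere, they combine projection onto faces with spectral estimates valid near a level set.
- The gradient inequality for a single quadratic form is standard (see [6, Lemma 3.1]). Inequalities localized by function values appear in [10], and the passage to exponential decay goes back to Polyak [15].
- Property 1 below is an explicit case of Hoffman's bound [9]. For convex quadratic programs, the flow is described face by face in [11].

Our contribution is the short, complete argument, together with the smaller penalty threshold and the explicit rate that it gives.

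Section 2 recalls the standard facts that we use. Section 3 defines SGNN and establishes its basic dynamics. Section 4 proves the convergence theorem, and Section 5 concludes. Our notation is as follows.

- $\|\cdot\|$: the Euclidean norm or the induced matrix norm; $\|\cdot\|_1$: the $\ell^1$ norm.
- $B(x,r)$: the open ball with center $x$ and radius $r$.
- $\pi_U(x)$: the point of a closed convex set $U$ nearest to $x$; $m(U)=\pi_U(0)$.
- $N_{\mathcal P}(\nu)=\{v:\langle v,\beta-\nu\rangle\le0\text{ for all }\beta\in\mathcal P\}$: the normal cone at $\nu\in\mathcal P$.
- $\mathcal C=\{\nu\in\mathcal P:-\nabla\phi(\nu)\in N_{\mathcal P}(\nu)\}$: the critical set of (1).
- a.a.: almost all.

## 2. Preliminaries

The subdifferential of a convex function $V:\mathbb R^n\to\mathbb R$ is

$$\partial V(\alpha)=\{v:\langle v,\beta-\alpha\rangle\le V(\beta)-V(\alpha)\text{ for all }\beta\in\mathbb R^n\}.$$

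It is monotone and upper semicontinuous, with nonempty compact convex values. A solution of a differential inclusion is a locally absolutely continuous curve that satisfies the inclusion at a.a. times. The following classical result is needed only for the existence of the trajectory.

**Proposition 1** ([7, §7]). *Let $\Phi$ be an upper semicontinuous map from $\mathbb R^n$ to the nonempty compact convex subsets of $\mathbb R^n$. For every initial point, $\dot x\in\Phi(x)$ has a solution on a maximal interval $[0,T)$. If this solution is bounded, then $T=+\infty$.*

## 3. SGNN for learning with indefinite kernels

### 3.1. The network and two estimates

**3.1.1. The network.** The penalty terms of [13] are

$$H(\alpha)=\sum_{i=1}^n\big(\max\{0,-\alpha_i\}+\max\{0,\alpha_i-\gamma\}\big),\qquad G(\alpha)=(2n+1)\sqrt n\,|Y^T\alpha|.$$

The function $V=H+G$ is convex and vanishes on $\mathcal P$. With $W=\phi+\sigma V$, SGNN is the inclusion

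$$\dot\alpha\in-\partial W(\alpha)=-\nabla\phi(\alpha)-\sigma\,\partial V(\alpha),\qquad \alpha(0)=\alpha_0.\tag{2}$$

Put $M=4\gamma\sqrt n\,\|Q\|+\sqrt n$. Points of $\mathcal P$ have norm at most $\gamma\sqrt n$, so $\|\nabla\phi(\alpha)\|\le M$ whenever $\operatorname{dist}(\alpha,\mathcal P)\le3\gamma\sqrt n$. Our assumption is

$$\sigma\ge2(M+1),\qquad \operatorname{dist}(\alpha_0,\mathcal P)<3\gamma\sqrt n.\tag{3}$$

The assumption in [13] is that $\sigma\ge\max\{4\gamma\sqrt n/\bar c,\,1\}(M+1)$ and $\alpha_0\in B(\bar\alpha,2\gamma\sqrt n)$. Here $\bar\alpha$ is a particular point of $\mathcal P$, and $\bar c=\min_i\min\{\bar\alpha_i,\gamma-\bar\alpha_i\}>0$. Since $\bar c\le\gamma/2$, that assumption implies (3).

The definition of $\partial V$ gives the inequality on which the proof rests:

$$\langle\xi-\nabla\phi(\alpha),\beta-\alpha\rangle\le-\sigma V(\alpha)\qquad\text{for }\alpha\in\mathbb R^n,\ \xi\in\partial W(\alpha),\ \beta\in\mathcal P.\tag{4}$$

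**3.1.2. Properties of the feasible region.**

**Property 1.** *For every $\alpha\in\mathbb R^n$, $\operatorname{dist}(\alpha,\mathcal P)\le2V(\alpha)$.*

*Proof.* Clip each coordinate of $\alpha$ to $[0,\gamma]$ and call the result $\beta$. Then $\|\alpha-\beta\|_1=H(\alpha)$, and hence $|Y^T\beta|\le|Y^T\alpha|+H(\alpha)\le V(\alpha)$.

The sums of the coordinates of $\beta$ over the two label classes differ by $|Y^T\beta|$. Scale down the class with the larger sum until the sums agree. This gives a point of $\mathcal P$ at $\ell^1$ distance $|Y^T\beta|$ from $\beta$. Since $\|\cdot\|\le\|\cdot\|_1$, we obtain $\operatorname{dist}(\alpha,\mathcal P)\le H(\alpha)+V(\alpha)\le 2V(\alpha)$. ∎

For $\alpha\in\mathcal P$, define

$$L(\alpha)=\{u:Y^Tu=0,\ u_i=0\text{ whenever }\alpha_i\in\{0,\gamma\}\},\qquad g(\alpha)=\pi_{L(\alpha)}(\nabla\phi(\alpha)).$$

Thus $g(\alpha)$ is the gradient at $\alpha$ of the restriction of $\phi$ to the affine space $\alpha+L(\alpha)$. This space is determined by which coordinates of $\alpha$ equal $0$ and which equal $\gamma$. Hence these spaces form a finite family $\mathcal F$.

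**Property 2.** *If $\alpha\in\mathcal P$ and $\xi\in\partial W(\alpha)$, then $\pi_{L(\alpha)}(\xi)=g(\alpha)$. In particular, $\|\xi\|\ge\|g(\alpha)\|$.*

*Proof.* For $u\in L(\alpha)$ and small $s>0$, both points $\beta=\alpha\pm su$ lie in $\mathcal P$. By (4), $\langle\xi-\nabla\phi(\alpha),u\rangle=0$. ∎

### 3.2. Basic dynamics

**Theorem 3.1.** *Under (3), the inclusion (2) has a unique solution on $[0,+\infty)$, and $\alpha(t)\in\mathcal P$ for all $t\ge t_{\mathcal P}:=\operatorname{dist}(\alpha_0,\mathcal P)$.*

*Proof.* Take a maximal solution. The function $d(t)=\operatorname{dist}(\alpha(t),\mathcal P)$ is locally absolutely continuous. Consider a time $t>0$ at which (2) holds, $d$ is differentiable and $0<d(t)<3\gamma\sqrt n$. Let $p=\pi_{\mathcal P}(\alpha(t))$.

The nonnegative function $s\mapsto\|\alpha(s)-p\|^2-d(s)^2$ vanishes at $t$, so its derivative there is zero. Using (4) with $\xi=-\dot\alpha$ and $\beta=p$, and then Property 1, we get

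$$d\,\dot d=\langle\dot\alpha,\alpha-p\rangle\le Md-\sigma V(\alpha)\le(M-\sigma/2)\,d\le-d.$$

Thus $d$ decreases at least at unit speed on every interval on which $0<d<3\gamma\sqrt n$. As $d$ is continuous and $d(0)<3\gamma\sqrt n$, it follows that $d(t)\le\max\{d(0)-t,0\}$. The solution is therefore bounded, hence global, and it lies in $\mathcal P$ for $t\ge d(0)$.

If $z$ is the difference of two solutions, monotonicity of $\partial V$ gives $\frac{d}{dt}\|z\|^2\le2\|Q\|\|z\|^2$ for a.a. $t$. Uniqueness follows from Gronwall's inequality. ∎

**Proposition 2.** *Under (3), for a.a. $t>t_{\mathcal P}$,*

$$\dot\alpha(t)=-g(\alpha(t)),\qquad \frac{d}{dt}\phi(\alpha(t))=-\|\dot\alpha(t)\|^2.\tag{5}$$

*Proof.* Let (2) hold at $t>t_{\mathcal P}$. Since $Y^T\alpha=0$ near $t$, we have $Y^T\dot\alpha(t)=0$. If $\alpha_i(t)\in\{0,\gamma\}$, then $\alpha_i$ has a local extremum at $t$, so $\dot\alpha_i(t)=0$. Hence $\dot\alpha(t)\in L(\alpha(t))$, and Property 2 with $\xi=-\dot\alpha(t)$ gives the first identity. The second follows from $\langle\nabla\phi(\alpha),\dot\alpha\rangle=\langle g(\alpha),\dot\alpha\rangle$. ∎

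## 4. Convergence rate via diagonalization

The Hessian of the restriction of $\phi$ to $\alpha+L(\alpha)$ is the symmetric operator $u\mapsto\pi_{L(\alpha)}(Qu)$ on $L(\alpha)$. Let $\lambda>0$ be the least absolute value of a nonzero eigenvalue of these finitely many operators. If all of them are zero, take $\lambda=1$. The number $\lambda$ depends only on $Q$ and $Y$.

**Proposition 3.** *For every $w\in\mathbb R$ there is $\varepsilon>0$ such that*

$$\|g(\alpha)\|^2\ge2\lambda\,|\phi(\alpha)-w|\qquad\text{for all }\alpha\in\mathcal P\text{ with }|\phi(\alpha)-w|\le\varepsilon.\tag{6}$$

*Proof.* Fix $F\in\mathcal F$, and let $q$ be the restriction of $\phi-w$ to $F$. Since $\mathcal F$ is finite, it suffices to find $\varepsilon>0$ such that $\|\nabla q\|^2\ge2\lambda|q|$ wherever $|q|\le\varepsilon$.

*Case 1: $\nabla q$ has no zero on $F$.* The range of $\nabla q$ is an affine subspace, so it is closed. Hence $\|\nabla q\|\ge\delta$ for some $\delta>0$, and we take $\varepsilon=\delta^2/(2\lambda)$.

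*Case 2: $\nabla q$ has a zero on $F$.* Take this zero as the origin of $F$, and use an orthonormal eigenbasis of the Hessian. Then

$$q=b+\tfrac12\sum_j\lambda_jz_j^2,\qquad \|\nabla q\|^2=\sum_j\lambda_j^2z_j^2\ge2\lambda\,|q-b|.$$

If $b=0$, any $\varepsilon$ works. Otherwise take $\varepsilon=|b|/2$, since $|q|\le|b|/2$ implies $|q-b|\ge|q|$. ∎

As in [13], the *Łojasiewicz exponent* $\vartheta^*$ of $W$ at $\nu\in\mathcal C$ is the infimum of those $\vartheta\in[0,1)$ for which there are $c_w,r>0$ with

$$\|m(\partial W(\alpha))\|\ge c_w|W(\alpha)-W(\nu)|^{\vartheta}\tag{7}$$

for all $\alpha\in B(\nu,r)\cap\mathcal P$ such that $W(\alpha)\ne W(\nu)$. Since $W=\phi$ on $\mathcal P$, Property 2 and Proposition 3 with $w=\phi(\nu)$ show that $\vartheta^*\le1/2$ at every critical point.

**Theorem 4.1.** *Assume (3), which holds in particular under the hypotheses of [13, Theorem 4.1]. Then the trajectory of (2) has finite length and converges to a point $\nu\in\mathcal C$. Let $\vartheta^*$ be the Łojasiewicz exponent of $W$ at $\nu$.*

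*(i) In all cases, and so in particular if $\vartheta^*=1/2$, there is $K>0$ such that $\|\alpha(t)-\nu\|\le K\exp(-\lambda t)$ for all $t\ge0$.*

*(ii) If $\vartheta^*<1/2$, and so in particular if $\vartheta^*=0$, then $\alpha(t)=\nu$ for all sufficiently large $t$.*

*Proof.* For $t\ge t_{\mathcal P}$ the trajectory lies in the compact set $\mathcal P$. By (5), $\phi(\alpha(t))$ is then nonincreasing and has a finite limit $w$. Put $E(t)=\phi(\alpha(t))-w$, take $\varepsilon$ from Proposition 3, and choose $T\ge t_{\mathcal P}$ with $E(T)\le\varepsilon$. By (5) and (6),

$$\dot E=-\|\dot\alpha\|^2=-\|g(\alpha)\|^2\le-2\lambda E\qquad\text{for a.a. }t\ge T.$$

Hence $E(t)\le\varepsilon\exp(-2\lambda(t-T))$ for $t\ge T$. The Cauchy–Schwarz inequality now gives

$$\int_t^{t+1}\|\dot\alpha\|\,ds\le\big(E(t)-E(t+1)\big)^{1/2}\le\sqrt\varepsilon\,\exp(-\lambda(t-T)).$$

Summing over consecutive unit intervals, we obtain

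$$\int_t^{+\infty}\|\dot\alpha\|\,ds\le\frac{\sqrt\varepsilon\,\exp(-\lambda(t-T))}{1-\exp(-\lambda)}\qquad(t\ge T).\tag{8}$$

So the trajectory has finite length and converges to some $\nu\in\mathcal P$. The left side of (8) bounds $\|\alpha(t)-\nu\|$, and $\alpha$ is bounded on $[0,T]$. This proves (i).

By (8), there are times $t_k\to+\infty$ at which (2) holds and $\dot\alpha(t_k)\to0$. Apply (4) at $\alpha(t_k)$ with $\xi=-\dot\alpha(t_k)$, and pass to the limit. This gives $\langle-\nabla\phi(\nu),\beta-\nu\rangle\le0$ for all $\beta\in\mathcal P$, that is, $\nu\in\mathcal C$.

For (ii), choose $\vartheta<1/2$ for which (7) holds. For $t\ge T$ we have $E(t)=W(\alpha(t))-W(\nu)$, and (2) gives $\|\dot\alpha\|\ge\|m(\partial W(\alpha))\|$ for a.a. $t$. If $E$ were positive on all of $[T,+\infty)$, then for a.a. large $t$,

$$\frac{d}{dt}E^{1-2\vartheta}=-(1-2\vartheta)E^{-2\vartheta}\|\dot\alpha\|^2\le-(1-2\vartheta)c_w^2,$$

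which is impossible for a positive function. Thus $E$ vanishes from some time on, and by (5) the trajectory is constant from that time. ∎

The two remarks below concern the value of $\vartheta^*$. Neither is used in the proof of Theorem 4.1.

**Remark 1.** The criterion for $\vartheta^*=0$ in [13, Proposition 5(ii)] also follows from (4). Suppose that $N_{\mathcal P}(\nu)$ contains the closed ball of radius $2\delta>0$ about $-\nabla\phi(\nu)$. For $\alpha\in\mathcal P\setminus\{\nu\}$, put $u=(\alpha-\nu)/\|\alpha-\nu\|$. Then $\langle-\nabla\phi(\nu)+2\delta u,u\rangle\le0$. By (4) with $\beta=\nu$, every $\xi\in\partial W(\alpha)$ satisfies

$$\|\xi\|\ge\langle\xi,u\rangle\ge\langle\nabla\phi(\alpha),u\rangle\ge2\delta-\|Q\|\|\alpha-\nu\|.$$

The right side is at least $\delta$ near $\nu$, so $\vartheta^*=0$.

**Remark 2.** When $-\nabla\phi(\nu)$ lies on the boundary of $N_{\mathcal P}(\nu)$, [13, Proposition 5(i)] asserts that $\vartheta^*=1/2$. Only the inequality $\vartheta^*\le1/2$ holds in general.

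For example, take $Y=(1,1,-1)^T$ and the indefinite matrix $Q=Ye^T+eY^T$. Then $\phi=-2\alpha_3$ on $\mathcal P$. It is minimal along the edge joining $\nu=(\gamma,0,\gamma)^T$ to $(0,\gamma,\gamma)^T$, so $-\nabla\phi(\nu)$ lies on the boundary of $N_{\mathcal P}(\nu)$. At every $\alpha\in\mathcal P$ with $\alpha_3<\gamma$, the direction $u=(1,0,1)^T$ is feasible, and (4) gives $\langle\xi,u\rangle\le-2$ for all $\xi\in\partial W(\alpha)$. Hence $\vartheta^*=0$.

## 5. Conclusion

The convergence theorem of Liu and Xue follows from the subgradient inequality (4) and the diagonalization of finitely many quadratics. Under (3), the trajectory is feasible from time $\operatorname{dist}(\alpha_0,\mathcal P)$ on. It converges to a critical point of (1) with exponential rate at least $\lambda$, a number determined by $Q$ and $Y$. It reaches that point in finite time whenever the Łojasiewicz exponent there is less than 1/2.

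## References

[1] W. Bian and X. Xue, Subgradient-based neural networks for nonsmooth nonconvex optimization problems, *IEEE Trans. Neural Networks*, 20 (2009), 1024–1038.

[2] J. Bolte, A. Daniilidis and A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.*, 17 (2007), 1205–1223.

[3] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.*, 18 (2007), 556–572.

[4] Y. Chen, S. Pan and A. Qi, Explicit KL exponents for PLQ functions on the sphere, arXiv:2611.32392 (2026).

[5] D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, Stochastic subgradient method converges on tame functions, *Found. Comput. Math.*, 20 (2020), 119–154.

[6] P. M. N. Feehan, On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half, arXiv:1803.11319 (2018).

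[7] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht, 1988.

[8] M. Forti, P. Nistri and M. Quincampoix, Convergence of neural networks for programming problems via a nonsmooth Łojasiewicz inequality, *IEEE Trans. Neural Networks*, 17 (2006), 1471–1486.

[9] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, 49 (1952), 263–265.

[10] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier*, 48 (1998), 769–783.

[11] G. P. Langlois, A. Onwunta and J. Darbon, Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions, arXiv:2610.30300 (2026).

[12] G. Li and T. K. Pong, Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods, *Found. Comput. Math.*, 18 (2018), 1199–1232.

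[13] F. Liu and X. Xue, Subgradient-based neural network for nonconvex optimization problems in support vector machines with indefinite kernels, *J. Ind. Manag. Optim.*, 12 (2016), 285–301.

[14] Z.-Q. Luo and P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM J. Optim.*, 2 (1992), 43–54.

[15] B. T. Polyak, Gradient methods for minimizing functionals, *Zh. Vychisl. Mat. Mat. Fiz.*, 3 (1963), 643–653.

[16] N. N. Thieu, Dynamical systems and nonconvex quadratic programs, arXiv:2609.06088 (2026).
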